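# Near-Optimal Communication for Online Caching in Bounded-Depth Trees with Large Caches

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many bits the caches of a tree network must exchange to compete with the best static configuration against an oblivious adversary. The caches share randomness, observe the requests that reach them, and may change their contents for free. Consider $n$ clients, $m$ cache levels, $N$ files, rewards in $[0,1]$, capacity $C\ge\epsilon^{-3}$ and a long enough horizon $T$. We give a polynomial-time policy with regret $O(\epsilon nT)$ that sends $nC\cdot\mathrm{poly}(m,\log(N/\epsilon))$ bits in expectation, summed over all links and all rounds. For bounded depth, this is within polylogarithmic factors of the cost of naming a single configuration. With a large enough library, $\Omega(nC\log(1/\epsilon))$ bits are necessary already for two levels. Large caches are essential, since unit caches need $\Omega(1/\epsilon)$ bits. For $C\ge\epsilon^{-2}$, another choice of parameters gives $(1+O(\epsilon))$-approximate regret and communication that both grow as $\tilde O(\sqrt T)$.

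**Keywords:** Regret Minimization, Network Caching, Communication Complexity, Channel Simulation

## 1. Introduction

In a content delivery network, what an edge cache should store depends on what the caches above it store. Their contents depend in turn on clients that the edge cache never sees. When demand changes unpredictably, keeping the levels consistent appears to require a steady flow of instructions.

Joshi et al. (2026) showed that bounded-depth trees with large caches admit sublinear $(1+\epsilon)$-approximate regret in polynomial time. Their policy observes every request and sets every cache in every round. They ask whether such guarantees survive when communication is sublinear in $T$. The distributed policy of Li et al. (2021) handles adversarial requests on general networks, but it guarantees a $1-1/e$ fraction of the optimum and sends control messages with every request.

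The natural way to save communication is to change the configuration rarely and announce each change. This approach faces a known obstacle. Even with two experts, average regret $\epsilon$ requires $\Omega(1/\epsilon)$ changes of decision (Geulen et al., 2010; Altschuler and Talwar, 2018). One would therefore expect each cache slot to cost about $1/\epsilon$ bits. We prove that a cache with one slot does cost this much, but that large caches need only polylogarithmically many bits per slot.

**Our Contributions** All results are in the model of Section 2, which has equal capacities, rewards in $[0,1]$, an oblivious adversary, shared randomness and no switching cost.

Our main result (Theorem 6) is a trade-off that holds at every depth. For $C\ge\epsilon^{-2}$ and any number $K$ of synchronization times, we obtain $(1+16\epsilon)$-approximate regret $\tilde O(nm(C+T/K)/\epsilon^2)$ using $\tilde O(n(m^6C+m^2K))$ bits. Capacities are never exceeded. The cost is additive in $C$ and $K$, although the policy installs $K$ configurations of up to $C$ files in every cache.

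Taking $K\approx\sqrt T$ answers the question of Joshi et al. For $C\ge\epsilon^{-3}$ and long horizons, taking $K=\tilde O(m/\epsilon^3)$ gives exact regret $O(\epsilon nT)$ with $\tilde O(m^6nC)$ bits, independently of $T$ (Corollary 7).

Conversely, on two-level trees with a large library, regret $\epsilon nT$ requires $\Omega(nC\log(1/\epsilon))$ bits (Theorem 8). Bounded-depth trees with large caches and long horizons therefore have a threshold. With $o(nC)$ bits the worst-case regret is $\Omega(nT)$, and with $\tilde O(nC)$ bits it is $O(nT/C^{1/3})$. For unit caches, $B$ bits leave regret $\Omega(T/B)$ (Theorem 9).

The policy rests on two ideas. The first is a learner that penalizes its distance to earlier iterates at every dyadic time scale. Whenever it moves far on any scale, it has gained on the benchmark, and it spends that gain on slowing down. The second is an encoding in which a small change $\delta$ to a placement probability costs about $\delta^2$ bits rather than $\delta$. This saving comes from encoding many files together, which is why the caches must be large.

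Section 2 gives the model. Section 3 develops the learner and the encoding, and Section 4 assembles the policy. Appendix A discusses earlier work, Appendix B proves the lower bounds, and Appendices C–E contain the remaining proofs.

## 2. System Model

We use the caching model of Joshi et al. (2026). The source is at depth $0$, there are $\ell$ caches at depths $1,\dots,m$, and the $n$ clients are the leaves, at depth $m+1$. Let $n_v\ge1$ be the number of clients below cache $v$, so that $\sum_vn_v=nm$. Caches at depth $m$ are called *edge caches*. The subtrees of the source do not interact and our bounds are linear in $n$, so we assume that there is a single *top cache* at depth $1$.

In each of $T$ rounds, every cache chooses at most $C$ files from $[N]$. Every client then requests a file. The request travels toward the source and earns the reward $r_v\in[0,1]$ of the first cache $v$ holding the file, or $0$ if there is none. Rewards do not increase toward the source. The request sequence is fixed in advance, and changing contents is free. Let $\mathrm{OPT}$ be the total reward of the best static configuration and $\mathrm{ALG}$ that of the policy. We define
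$$\mathrm{Reg}_T(\alpha)=\mathrm{OPT}-\alpha\,\mathbb E[\mathrm{ALG}].$$

All caches know the tree, the rewards, $N$ and $T$, and they share unlimited randomness. A cache observes the requests that reach it, together with the identities of their clients. The reply to a miss contains only the file. Between rounds, adjacent caches may exchange messages.

For each link and direction, a policy must fix a prefix-free encoding of the complete record of messages, including their times. The encoding may depend on the shared randomness. Messages sent at predetermined times thus cost only their self-delimited length, and no information can be hidden in timing. The *communication cost* is the expected total length of these records, maximized over request sequences.

Our policy sends messages only downward. Our lower bounds hold even if upward messages are free and computation is unlimited.

## 3. Learning Placements That Are Cheap to Describe

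We proceed in four steps. We (i) describe randomized placements by a polytope of top-down rules (Section 3.1), (ii) learn over this polytope with little movement at every dyadic scale (Section 3.2), (iii) sample from the learned rules in a correlated way (Section 3.3), and (iv) transmit the samples at a cost governed by that movement (Section 3.4).

Fix $\epsilon\in(0,1/16]$ and an integer $K\ge1$, and put
$$\zeta=\frac{\epsilon}{N},\qquad J=1+\lfloor\log_2K\rfloor,\qquad D_0=nmC\ln\frac1\zeta,\qquad L=\log_2\frac{2NmK}{\epsilon}.$$

### 3.1. Top-Down Placement Rules

A *decision point* is a triple $d=(v,f,\sigma)$. Here $v$ is a cache, $f$ is a file, and the *state* $\sigma$ is either a cache strictly above $v$ or the symbol $\bot$. The state records the nearest cache above $v$ that selected $f$. We write $n_d=n_v$.

A *rule* $\pi$ assigns a probability $q_\pi(d)\in[\zeta,1-\zeta]$ to every decision point. It is run independently for each file, starting in state $\bot$ at the top cache. A cache $v$ in state $\sigma$ selects $f$ with probability $q_\pi(v,f,\sigma)$. It passes the state $v$ to its children if it selects $f$, and passes $\sigma$ otherwise. Let $\rho_\pi(d)$ be the probability that the run visits $d$.

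We identify $\pi$ with the coordinates $x^1(d)=\rho_\pi(d)q_\pi(d)$ and $x^0(d)=\rho_\pi(d)(1-q_\pi(d))$. Writing $\rho=x^0+x^1$, rules are exactly the solutions of the following linear constraints. We require $\rho=1$ at the top cache, $x^0,x^1\ge\zeta\rho$ everywhere, and for each child cache $v'$ of $v$,
$$\rho(v',f,v)=\sum_\sigma x^1(v,f,\sigma),\qquad \rho(v',f,\sigma)=x^0(v,f,\sigma)\quad(\sigma\ne v).$$
Let $\mathcal P$ be the polytope of rules that also satisfy $\sum_{f,\sigma}x^1(v,f,\sigma)\le(1-\epsilon)C$ for every $v$. It contains the rule $\pi^\circ$ with $q\equiv\zeta$.

The convex function $\Phi(\pi)=\sum_dn_d\sum_{y\in\{0,1\}}x^y(d)\ln(x^y(d)/\rho(d))$ has Bregman divergence
$$D(\pi\|\pi')=\sum_dn_d\,\rho_\pi(d)\,\mathrm{kl}\big(q_\pi(d)\,\|\,q_{\pi'}(d)\big),\tag{1}$$
where $\mathrm{kl}$ is the relative entropy between Bernoulli laws.

Suppose that $X_{wf}\ge0$ requests for file $f$ arrive at edge cache $w$. Let $G(\pi)$ be their expected reward when every cache holds all files it selects. With $r_\bot=0$, this is the linear function
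$$G(\pi)=\sum_{w,f}X_{wf}\sum_\sigma\big(r_wx^1(w,f,\sigma)+r_\sigma x^0(w,f,\sigma)\big).$$
We write $G(Y)$ for the reward of the same requests under a static configuration $Y$. We call $G$ *admissible* if $X_{wf}\le2n_w$ for all $w,f$ and $\sum_{w,f}X_{wf}\le\epsilon Cn$.

**Lemma 1** *(a) For every static configuration $Y$ there is $\bar\pi\in\mathcal P$ with $D(\bar\pi\|\pi^\circ)\le D_0$ and $G(\bar\pi)\ge(1-3\epsilon)G(Y)$ for all admissible $G$.*

*(b) For admissible $G$, rules $\pi,\pi'$ and $0<\eta\le\epsilon/4$,*
$$\eta G(\pi)-\tfrac12D(\pi\|\pi')\le(1+\epsilon)\eta G(\pi').$$

The proof is in Appendix C.1.

### 3.2. Mirror Ascent with Dyadic Anchors

The learner plays a rule in each of $K$ epochs and then observes an admissible gain function. Ordinary mirror ascent penalizes the divergence from the previous iterate. At step $k$, our learner also penalizes the divergence from the iterate $2^j$ steps earlier, for every $2^j$ dividing $k$.

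> **Algorithm 1** (Dyadic mirror ascent)
>
> Set $\eta=\epsilon/4$ and start a phase. Each phase begins with $\pi_0=\pi^\circ$ and repeats the following for $k=1,2,\dots$
>
> 1. Play $\pi_{k-1}$ for one epoch and observe $G_k$.
> 2. With $\Psi_k(\pi)=\sum_{j\ge0:\,2^j\mid k}D(\pi\|\pi_{k-2^j})$, compute $\pi_k\in\arg\max_{\pi\in\mathcal P}\{\eta G_k(\pi)-\Psi_k(\pi)\}$.
> 3. If $\sum_{s\le k}\Psi_s(\pi_s)>6JD_0$, discard $\pi_k$, halve $\eta$ and start a new phase.

For $k\ge1$, let $a(k)$ be $k$ minus the largest power of two dividing $k$. Iterating $a$ leads from any $k\le K$ to $0$ in at most $J$ steps.

**Theorem 2** *For any $K$ admissible gain functions, Algorithm 1 has the following properties.*

1. *For every $\bar\pi\in\mathcal P$ with $D(\bar\pi\|\pi^\circ)\le D_0$, the total gain of $\bar\pi$ is at most $1+\epsilon$ times that of the played rules, plus $4JD_0/\epsilon$.*
2. *Summing over all phases and all played rules $\pi_k$ with $k\ge1$, we have $\sum D(\pi_k\|\pi_{a(k)})\le12J^2D_0$.*

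The proof is in Appendix C.2. The second bound depends on $K$ only through $\log K$.

Each step solves a convex program with $O(\ell Nm)$ variables. We treat these programs as solved exactly. All coordinates on $\mathcal P$ are at least $\zeta^m$, so polynomially many bits of precision make the errors negligible.

### 3.3. Sampling from a Sequence of Rules

Fix the rules $\pi_0,\pi_1,\dots$ played in one phase. We build the sample for $\pi_k$ from data attached to $\pi_{a(k)}$. Put
$$\lambda=\frac1{2m},\qquad\gamma=\frac{\lambda}{2J},\qquad h(q)=\min\{q,1-q\}.$$

The construction is independent across decision points. Fix one point $d$ and write $q_k=q_{\pi_k}(d)$. We define a deterministic *center* $c_k$ and a random *counter* $S_k$, starting from $c_0=\zeta$ and $S_0=0$. For $k\ge1$, let $a=a(k)$.

- The step is *small* if $|q_k-q_a|\le\gamma h(c_a)$. Then $c_k=c_a$ and $S_k=S_a+\xi_k$, where $\xi_k\in\{-1,1\}$ is an independent coin with mean
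$$\beta_k=\frac{J(q_k-q_a)}{\lambda h(c_a)}\in\left[-\tfrac12,\tfrac12\right].$$
- Otherwise the step is *large*, and $c_k=q_k$ and $S_k=0$.

Thus $|S_k|\le J$. Let $U_d$ be a shared uniform variable on $[0,1]$, fixed for the phase. The *type* of $d$ at step $k$ is $1$ if $U_d<c_k-\lambda h(c_k)$, is $0$ if $U_d>c_k+\lambda h(c_k)$, and is $*$ otherwise. The *symbol* of $d$ is its type, together with $S_k$ if the type is $*$.

A point of type $0$ or $1$ outputs that bit. A point of type $*$ outputs $1$ with probability $\frac12+\frac{S_k}{2J}$, using fresh shared randomness. We run the top-down procedure, selecting a file when the visited point outputs $1$.

**Lemma 3** *At step $k$, the selections have exactly the law prescribed by $\pi_k$. In particular, they are independent across files.*

The proof is in Appendix D.1. A small step never changes a type. It only updates a counter by a coin whose bias is proportional to the step.

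### 3.4. Transmitting the Samples

Only the top cache knows the rules. The other caches will learn just the symbols they might need. Nearly fair coins are cheap to transmit in bulk, by an efficient form of rejection sampling (cf. Harsha et al., 2010).

**Lemma 4** *A sender knows $\beta_1,\dots,\beta_s\in[-\frac12,\frac12]$, and a receiver knows $s\ge1$. Using shared randomness and one message of expected length $O((1+\sum_i\beta_i^2)\log(2s))$, both can obtain the same independent signs with means $\beta_1,\dots,\beta_s$. The expected running time is polynomial in $s$.*

**Theorem 5** *The top cache can make every cache learn its selections from Lemma 3, successively for $k=0,1,\dots$, using only downward messages. Step $0$ needs no communication. For $k\ge1$, the expected number of bits over all links is*
$$O\big(m^2Ln+m^5J^2L\cdot D(\pi_k\|\pi_{a(k)})\big).$$

The proofs are in Appendices D.2 and D.3.

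## 4. Online Algorithm

Two difficulties remain. First, the top cache does not see requests that hit below it. We therefore empty all caches in a few random rounds. Second, one file may receive a long burst of requests between synchronizations. Each edge cache absorbs such bursts in a small reserve.

Let
$$\Delta=\lfloor\epsilon C\rfloor,\qquad R=\max\big\{\lceil1/\epsilon\rceil,\ \lceil T/(K\Delta)\rceil\big\}.$$
Pad the horizon with empty rounds, and divide it into $K$ epochs. Each epoch has $\Delta$ blocks, and each block has $R$ rounds.

> **Algorithm 2** (Caching with limited communication)
>
> 1. At the start of an epoch, the top cache announces whether a new phase begins. It transmits selections for the current rule of Algorithm 1, using Theorem 5.
> 2. Each cache holds its selected files for the epoch. If there are more than $C-\Delta$, it holds a uniformly random subset of that size.
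> 3. In each block, one round chosen uniformly by the shared randomness is *open*. All caches are empty in that round, and its requests are called *samples*.
> 4. Each edge cache $w$ also holds a *reserve*, which is empty at the start of the epoch. After each block, it adds every file for which it has seen at least $n_w$ samples in this epoch.
> 5. At the end of the epoch, the top cache gives Algorithm 1 the counts $X_{wf}$ of samples at $w$ for $f$ that were made while $f$ was outside the reserve.

**Theorem 6** *Let $\epsilon\in(0,1/16]$, $C\ge\epsilon^{-2}$ and $K\ge1$. In the model of Section 2, Algorithm 2 never exceeds a capacity and runs in expected time polynomial in $\ell,n,N,C,K$ and $T$. On every request sequence,*
$$\mathrm{Reg}_T(1+16\epsilon)=O\!\left(\frac{nmL^2}{\epsilon^2}\Big(C+\frac TK\Big)\right).$$
*Its communication cost is $O\big(n(m^6L^6C+m^2LK)\big)$.*

The proof is in Appendix E.

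**Corollary 7** *Let $\epsilon\in(0,1/16]$.*

*(a) Fix a network with $C\ge\epsilon^{-2}$. There is a policy for which $\mathrm{Reg}_T(1+16\epsilon)$ and the communication cost are both $\tilde O(\sqrt T)$.*

*(b) Let $\Lambda=\log_2(2Nm/\epsilon)$ and $K=\lceil m\Lambda^2/\epsilon^3\rceil$. If $C\ge\epsilon^{-3}$ and $T\ge CK$, then Algorithm 2 has $\mathrm{Reg}_T(1)=O(\epsilon nT)$ and communication cost $O(m^6\Lambda^6nC)$.*

**Proof** For (a), take $K=\lceil\sqrt T\rceil$. For (b), we have $L=O(\Lambda)$, $C\le T/K$ and $K=O(m\Lambda^2C)$. Substitute these into Theorem 6 and use $\mathrm{Reg}_T(1)\le\mathrm{Reg}_T(1+16\epsilon)+16\epsilon nT$. ∎

For $C\ge16^3$, we may take $\epsilon=C^{-1/3}$ in (b). Over a long horizon, the loss per request is then polynomially small in $C$, while the total communication per client remains $\tilde O(m^6C)$.

## 5. Conclusion

For bounded-depth trees with large caches and long horizons, near-optimal reward against an oblivious adversary has worst-case communication cost $\tilde\Theta(nC)$ in our model. Several questions remain. The exponents of $m$ and of the logarithm are large, and we have not tried to optimize them. Our bound concerns the total over all links, and the optimization is carried out at the top cache. A comparable bound on every individual link would be stronger. Finally, the policy relies on free reconfiguration, and the joint trade-off among regret, communication and switching is open.

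## Appendix A. Related Work

Regret bounds for single caches and bipartite networks appear in Paschos et al. (2019) and Bhattacharjee et al. (2020). Mukhopadhyay and Sinha (2021) add switching costs. The closest work to ours is Joshi et al. (2026), from whom we take the model and the idea of sampling each file's placement independently under slightly reduced capacities. Ioannidis and Yeh (2016) and Li et al. (2021) give distributed policies with ratio $1-1/e$, for stochastic and adversarial requests respectively. Compact summaries of cache contents go back to Fan et al. (2000).

Work on distributed experts (Kanade et al., 2012; Woodruff and Zhou, 2026) bounds the communication needed to learn from losses spread across sites, with polynomial dependence on the inverse accuracy. In a cache tree, misses already carry observations upward. The cost we study is that of conveying decisions downward.

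Several of our tools have precedents. The function $\Phi$ is a dilated entropy (Hoda et al., 2010). Negative movement terms in regret bounds are exploited by Syrgkanis et al. (2015), and Bousquet and Warmuth (2002) mix past iterates to track changing comparators. The map $a(k)$ underlies binary-tree counting (Dwork et al., 2010) and the multi-scale random walk of Dekel et al. (2014). Our open rounds follow label-efficient prediction (Cesa-Bianchi et al., 2005). Sampling at a cost close to relative entropy is due to Harsha et al. (2010). Theorem 8 uses a standard information argument from advice complexity (see Mikkelsen, 2015). Theorem 9 adapts the random-block construction used for switching budgets (Geulen et al., 2010; Altschuler and Talwar, 2018).

To our knowledge, the multi-scale movement bound of Theorem 2, the encoding of Theorem 5 and the resulting communication bounds are new.

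## Appendix B. Communication Lower Bounds

In this appendix all rewards equal $1$, and we include all private randomness in the shared randomness. The contents of an edge cache are then a function of this randomness, its own requests and the messages it receives. Entropy is measured in nats. Given the shared randomness, the entropy of a message record is at most its expected length.

**Theorem 8** *Let $\epsilon\le2^{-11}$, $n\ge8$, $T\ge1/\epsilon$ and $N\ge\max\{(n+1)C,\,2C/\epsilon\}$. Consider a top cache with $n$ edge caches as children, each serving one client. Every policy with $\mathrm{Reg}_T(1)\le\epsilon nT$ on all sequences has communication cost $\Omega(nC\log(1/\epsilon))$.*

**Proof** Fix $C$ disjoint groups of $n+1$ files. In a *stage*, each group is ordered uniformly at random, independently of everything else. Its first file is *common*, and its $(i+1)$-st file is *private* to client $i$. In each round of the stage, each client requests a uniformly random one of its $2C$ common and private files. One static configuration serves the whole stage: it puts the common files at the top and the private files at the edges.

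Let $\kappa=\lfloor\log_{32}(1/(64\epsilon))\rfloor\ge1$ and $T_k=\lfloor T/32^k\rfloor$. Then $T_k\ge32\epsilon T$ for $k\le\kappa$, and $\sum_{k'>k}T_{k'}\le T_k/31$. The random sequence $\mathcal Z_k$ runs stages $\kappa,\kappa-1,\dots,k$, with lengths $T_\kappa,\dots,T_k$. It fills the rest of the horizon with uniform requests from $[N]$, each of which hits with probability at most $2C/N\le\epsilon$. Until the end of stage $k$, the policy behaves identically on $\mathcal Z_k$ and $\mathcal Z_1$.

Run the policy on $\mathcal Z_1$, and let $M_i$ be the record received by edge cache $i$. Let $\Omega_i$ consist of the shared randomness, all requests of client $i$, and its unordered pair of files in every group and stage. Let $z_{ikj}\in\{-1,1\}$ indicate which file of the pair is private in stage $k$ and group $j$. Given $\Omega_i$, these signs are independent and uniform over $k$ and $j$. Hence the quantities $I_{ik}=\sum_jI(z_{ikj};M_i\mid\Omega_i)$ satisfy
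$$\sum_kI_{ik}\le H(M_i\mid\Omega_i)\le\mathbb E|M_i|.\tag{2}$$

Fix a round in stage $k$. Let $y_j^+$ and $y_j^-$ indicate whether cache $i$ holds the two files of its $j$-th pair. The number of its own private files that it holds is
$$\tfrac12\sum_j(y_j^++y_j^-)+\tfrac12\sum_jz_{ikj}(y_j^+-y_j^-).$$
The indicators are functions of $(M_i,\Omega_i)$. Pinsker's inequality gives
$$\mathbb E\big|\mathbb E[z_{ikj}\mid M_i,\Omega_i]\big|\le\sqrt{2I(z_{ikj};M_i\mid\Omega_i)}.$$
By Cauchy–Schwarz, the expected number of private files held is therefore at most $C/2+\sqrt{CI_{ik}/2}$.

Suppose that $\sum_iI_{ik}\le nC/32$. Averaged over clients, the edge caches then hold at most $5C/8$ private files in expectation. The top cache adds at most $C/n\le C/8$ per client. At least a $1/8$ fraction of the requests in stage $k$ therefore miss in expectation. Since $\mathrm{OPT}\ge nT_k$ on $\mathcal Z_k$, the expected regret there is at least
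$$nT_k-n\Big(\frac{T_k}{31}+\frac{7T_k}8+\epsilon T\Big)>\epsilon nT,$$
a contradiction. Hence $\sum_iI_{ik}>nC/32$ for every $k\le\kappa$. By (2), the communication cost is at least $\kappa nC/32$. ∎

**Theorem 9** *Consider a top cache with two edge caches as children, each serving one client. Let $C=1$ and $N\ge3$. Let $B\ge1$ be an integer and let $T$ be a multiple of $32B^2$. Every policy with communication cost at most $B$ has $\mathrm{Reg}_T(1)\ge T/(128B)$ on some sequence.*

**Proof** Use three files $f_+,f_-,g$. Split time into $Q=32B^2$ equal intervals with independent uniform signs $z_1,\dots,z_Q$. Client 1 always requests a uniform file from $\{f_+,f_-\}$. In interval $k$, client 2 requests $g$ with probability $3/4$ and $f_{z_k}$ otherwise.

Let $y$ be the content of edge cache 1 in a round of interval $k$. Unless that cache and the top cache together hold $f_+$ and $f_-$, the expected reward is at most $3/2$. If they do, client 2 earns more than $3/4$ only when the top cache holds $f_{z_k}$. So the expected reward is at most $\frac74+\frac14\mathbf 1[y=f_{-z_k}]$.

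A static configuration with $f_z$ at the top, $f_{-z}$ at edge cache 1 and $g$ at edge cache 2 attains this expression. Choose $z$ to be the majority sign. Khintchine's inequality gives $\mathbb E|\sum_kz_k|\ge\sqrt{Q/2}$, so
$$\mathbb E[\mathrm{OPT}]\ge\frac{7T}4+\frac T4\Big(\frac12+\frac1{16B}\Big).$$

Let $M_k$ be the record of messages delivered to edge cache 1 just before the rounds of interval $k$. Let $\mathcal F_k$ consist of $M_1,\dots,M_{k-1}$, the shared randomness and all requests of client 1. Then $z_k$ is independent of $\mathcal F_k$.

A distribution with largest probability $p$ has entropy at least $-\ln p\ge1-p$. So $M_k$ differs from its most likely value given $\mathcal F_k$ with probability at most $H(M_k\mid\mathcal F_k)$. When it takes that value, $y$ agrees with an $\mathcal F_k$-measurable guess. Hence
$$\Pr[y=f_{-z_k}]\le\tfrac12+H(M_k\mid\mathcal F_k).$$
These entropies sum to at most $B$ by the chain rule. The expected regret is therefore at least $\frac T4\big(\frac1{16B}-\frac BQ\big)=\frac T{128B}$. ∎

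## Appendix C. Analysis of the Learner

### C.1. Proof of Lemma 1

(a) Let $\pi^*$ have $q(v,f,\sigma)=1-\zeta$ if $Y$ stores $f$ at $v$, and $q(v,f,\sigma)=\zeta$ otherwise. In the coordinates $x$, put $\bar\pi=(1-2\epsilon)\pi^*+2\epsilon\pi^\circ$. The expected number of files it selects at any cache is at most $(1-2\epsilon)C+N\zeta\le(1-\epsilon)C$. So $\bar\pi\in\mathcal P$.

If $Y$ serves a request at $v$, then $\pi^*$ selects the file at $v$ with probability $1-\zeta$. In that event the request earns at least $r_v$. By linearity,
$$G(\bar\pi)\ge(1-2\epsilon)(1-\zeta)G(Y)\ge(1-3\epsilon)G(Y).$$
Convexity of $D$ in its first argument gives
$$D(\bar\pi\|\pi^\circ)\le D(\pi^*\|\pi^\circ)\le\sum_vn_vC\,\mathrm{kl}(1-\zeta\|\zeta)\le D_0.$$

(b) Let $\pi_{wf}$ be the law of the selections of $f$ along the path to edge cache $w$. The chain rule for relative entropy turns (1) into
$$D(\pi\|\pi')=\sum_{w,f}n_w\,\mathrm{KL}(\pi_{wf}\|\pi'_{wf}).$$
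Let $\varphi$ be $2\eta X_{wf}/n_w$ times the reward of a request at $w$ for $f$, viewed as a function of these selections. Then $0\le\varphi\le\epsilon$, so $e^\varphi\le1+(1+\epsilon)\varphi$. The variational formula for relative entropy gives
$$\mathbb E_\pi\varphi-\mathrm{KL}(\pi_{wf}\|\pi'_{wf})\le\ln\mathbb E_{\pi'}e^\varphi\le(1+\epsilon)\mathbb E_{\pi'}\varphi.$$
Multiply by $n_w/2$ and sum over $w$ and $f$. ∎

### C.2. Proof of Theorem 2

Consider one phase. The function $\Psi_k-\eta G_k$ equals an affine function plus one copy of $\Phi$ for each $j$ with $2^j\mid k$. First-order optimality of $\pi_k$ therefore gives
$$\eta G_k(\bar\pi)-\Psi_k(\bar\pi)+\sum_{j:\,2^j\mid k}D(\bar\pi\|\pi_k)\le\eta G_k(\pi_k)-\Psi_k(\pi_k).$$
Since $\Psi_k(\pi_k)\ge D(\pi_k\|\pi_{k-1})$, Lemma 1(b) bounds the right side by $(1+\epsilon)\eta G_k(\pi_{k-1})-\frac12\Psi_k(\pi_k)$. Rearranging,
$$\eta\big[G_k(\bar\pi)-(1+\epsilon)G_k(\pi_{k-1})\big]\le\sum_{j:\,2^j\mid k}\big[D(\bar\pi\|\pi_{k-2^j})-D(\bar\pi\|\pi_k)\big]-\tfrac12\Psi_k(\pi_k).$$

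Sum over the phase. For each of the at most $J$ values of $j$, the bracketed terms telescope along the multiples of $2^j$ to at most $D(\bar\pi\|\pi^\circ)\le D_0$. Thus
$$\sum_k\big[G_k(\bar\pi)-(1+\epsilon)G_k(\pi_{k-1})\big]\le\frac1\eta\Big(JD_0-\frac12\sum_k\Psi_k(\pi_k)\Big).\tag{3}$$

A phase ended by line 3 contributes at most $-2JD_0/\eta$. An unfinished phase with rate $\eta$ contributes at most $JD_0/\eta$. If it is not the first phase, this is cancelled by the preceding phase, whose rate was $2\eta$. If it is the first, its contribution is at most $4JD_0/\epsilon$. This proves the first claim.

Now consider a finished phase with $\eta=2^{-p}\epsilon/4$. Every gain lies in $[0,\epsilon Cn]$, so (3) with $\bar\pi=\pi^\circ$ gives
$$2JD_0/\eta\le(1+\epsilon)\epsilon CnK.$$
Since $D_0\ge nC$, this implies $2^p\le K$. Hence at most $J$ phases finish, and there are at most $J+1$ in all.

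For every $k\ge1$, $D(\pi_k\|\pi_{a(k)})$ is one of the terms of $\Psi_k(\pi_k)$. The iterate that triggers line 3 is never played, so the played rules of one phase contribute at most $6JD_0$. The total is at most $6J(J+1)D_0\le12J^2D_0$. ∎

## Appendix D. Analysis of the Encoding

### D.1. Proof of Lemma 3

Fix a decision point. Follow $a(\cdot)$ from $k$ back to the nearest large step, or to $0$. This passes through at most $J$ small steps, all with center $c_k$. Hence
$$|q_k-c_k|\le J\gamma h(c_k)=\frac\lambda2h(c_k),\qquad\mathbb E[S_k]=\frac{J(q_k-c_k)}{\lambda h(c_k)}.\tag{4}$$
The counter is independent of $U_d$. The point therefore outputs $1$ with probability
$$c_k-\lambda h(c_k)+2\lambda h(c_k)\Big(\frac12+\frac{\mathbb E[S_k]}{2J}\Big)=q_k.$$
Distinct decision points have independent outputs, so the top-down run has the law of $\pi_k$. ∎

### D.2. Proof of Lemma 4

Split the indices greedily into consecutive groups with $\sum\beta_i^2\le1$. Every group except the last has $\sum\beta_i^2>3/4$, so there are $O(1+\sum_i\beta_i^2)$ groups. The sender transmits their sizes and treats the groups independently.

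For one group, let $P$ be the desired law and $Q$ the uniform law on sign vectors. Then $\mathbb E_P[P/Q]=\prod_i(1+\beta_i^2)\le e$. Put $A=6s$ and $p=\sum_x\min\{P(x),AQ(x)\}$. Markov's inequality gives $1-p\le e/A\le1/2$.

The sender draws $x\sim P$. With probability $1-\min\{1,AQ(x)/P(x)\}$, it transmits $x$ verbatim. Otherwise, which happens with total probability $p$, it discards $x$ and scans a shared sequence of independent uniform vectors. It accepts each vector $x'$ with probability $\min\{1,P(x')/(AQ(x'))\}$ and transmits the index of the first one accepted.

The accepted vector has law $\min\{P,AQ\}/p$. The overall output law is thus
$$(P-\min\{P,AQ\})+\min\{P,AQ\}=P.$$
The index is geometric with mean $A/p\le12s$, so a self-delimiting code for it has expected length $O(\log(2s))$. Verbatim transmissions cost at most $s(1-p)=O(1)$ in expectation. The bound on the mean index also gives the running time. ∎

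### D.3. Proof of Theorem 5

**Live points.** Types $0$ and $1$ each *allow* only their own output, and type $*$ allows both outputs. A decision point is *live* at step $k$ if some top-down run using allowed outputs visits it. Every point that is actually visited is live.

Since $h$ is 1-Lipschitz and $\lambda\le1/2$, (4) implies
$$\tfrac34h(c_k)\le h(q_k)\le\tfrac54h(c_k).\tag{5}$$
Output $1$ is therefore allowed with probability
$$c_k+\lambda h(c_k)\le q_k+\tfrac32\lambda h(c_k)\le(1+1/m)q_k.$$
Symmetrically, output $0$ is allowed with probability at most $(1+1/m)(1-q_k)$. A run leading to $d$ passes through fewer than $m$ earlier points, whose types are independent. A union bound over these runs gives
$$\Pr[d\text{ is live at step }k]\le(1+1/m)^m\rho_{\pi_k}(d)\le3\rho_{\pi_k}(d).\tag{6}$$

**The protocol.** We maintain the following invariant. For every step so far in the phase, each cache knows the live points at itself and its ancestors, together with their symbols. This suffices to compute its selections. At step $0$ all centers equal $\zeta$, so the shared randomness determines this information.

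Let $k\ge1$ and $a=a(k)$. Call a point *refreshed* if its step is large and its types at $a$ and $k$ are not both $0$ or both $1$. The top cache prepares one packet for each cache $v$. The packet is delivered to $v$ and to all caches below it, and packets are decoded from the top down. On reaching the packet of $v$, a receiver thus already knows which points at $v$ are live at step $k$.

The packet has two parts.

1. It lists the name and new symbol of each point at $v$ that is live at $k$ and either is refreshed or was not live at $a$.
2. Using Lemma 4, it conveys the coins $\xi_k$ of the unlisted live points at $v$ that had type $*$ at step $a$. These points are not refreshed, so their steps are small.

All other live points at $v$ keep their symbols from step $a$. This restores the invariant. The top cache draws privately all coins that it does not transmit. Lemma 4 is exact, so given the variables $U_d$, the coins have the law required in Section 3.3.

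**The cost of one point.** Let $\chi(d)=1$ if $d$ is refreshed. Let $\chi(d)=\beta_k^2$ if its step is small and its type is $*$. Otherwise let $\chi(d)=0$. We claim that
$$\mathbb E[\chi(d)]\le32\gamma^{-2}\,\mathrm{kl}(q_k\|q_a).\tag{7}$$

Write $\delta=|q_k-q_a|$ and $h_a=h(c_a)$. Between $q_a$ and $q_k$, the second derivative of $q\mapsto\mathrm{kl}(q\|q_a)$ is $1/(q(1-q))\ge1/(h(q_a)+\delta)$. With (5), this gives
$$\mathrm{kl}(q_k\|q_a)\ge\frac{\delta^2}{4(h_a+\delta)}.\tag{8}$$

For a small step we have $\delta\le h_a$, and so
$$\mathbb E[\chi(d)]=2\lambda h_a\beta_k^2=\frac{2J^2\delta^2}{\lambda h_a}\le\frac{16J^2}\lambda\,\mathrm{kl}(q_k\|q_a).$$
This implies (7), because $\gamma^{-2}=4J^2/\lambda^2$.

For a large step, a refresh requires $U_d$ to lie in the convex hull of the two intervals that define type $*$ at $a$ and at $k$. By (4), $|c_k-c_a|\le\delta+\lambda h_a/2$. The hull therefore has length at most
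$$(1+\lambda)|c_k-c_a|+2\lambda h_a\le2(h_a+\delta).$$
Since $\delta>\gamma h_a$, we have $h_a+\delta\le2\delta/\gamma$. Hence
$$2(h_a+\delta)\le\frac{8\delta^2}{\gamma^2(h_a+\delta)},$$
and (7) follows from (8).

**The total cost.** The value $\chi(d)$ depends only on $U_d$, whereas the liveness of $d$ depends only on variables at higher caches. Put $W=\sum_{d\text{ live at }k}n_d\chi(d)$. Then (1), (6) and (7) give
$$\mathbb E[W]\le96\gamma^{-2}D(\pi_k\|\pi_a).$$

It remains to count the points that are live at $k$ but not at $a$. A run that reaches such a point using outputs allowed at $k$ must pass through a point whose type changed. That point belongs to the same file, lies at a higher cache $u$, is live at $k$, and is refreshed. It can account for at most $m$ points at each cache $v$ below $u$, and $\sum_{v\text{ below }u}n_v\le mn_u$. The newly live points, weighted by $n_d$, therefore total at most $m^2W$.

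A list entry takes $O(L)$ bits. By Lemma 4, the coins of a packet take $O(L)(1+\sum\beta_k^2)$ bits in expectation. Packets are sent in a fixed order, each preceded by its length, so that intermediate caches can forward them. The packet of $v$ crosses at most $m+mn_v\le2mn_v$ links. The expected total is
$$O(mL)\Big(\sum_vn_v+m^2\,\mathbb E[W]\Big).$$
Substituting $\sum_vn_v=nm$ and $\gamma^{-2}=16m^2J^2$ completes the proof. ∎

## Appendix E. Regret Analysis: Proof of Theorem 6

**Feasibility.** An edge cache $w$ sees at most $\Delta n_w$ samples per epoch, so its reserve has at most $\Delta$ files. No capacity is therefore exceeded.

A file outside the reserve has had fewer than $n_w$ samples before the current block, and the block adds at most $n_w$. Thus $X_{wf}\le2n_w$ and $\sum_{w,f}X_{wf}\le\epsilon Cn$, so the gain functions are admissible. The top cache sees every sample and can compute them.

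**Overflow.** Condition on the open rounds. This fixes the reserves, the gain functions and all rules, because the randomness of the encoding never feeds back into Algorithm 1. Lemma 3 therefore applies in every epoch.

Let $\bar C=C-\Delta\ge(1-\epsilon)C$. Condition further on the selections of one file $f$, and suppose that cache $v$ selects it. The number $V$ of other files selected at $v$ is a sum of independent indicators, with mean and variance at most $\bar C$. So $f$ is dropped with probability
$$\mathbb E\Big[\frac{(V+1-\bar C)^+}{V+1}\Big]\le\frac{1+\sqrt{\bar C}}{\bar C}\le3\epsilon,$$
where we used $C\ge\epsilon^{-2}$. Apply this to the lowest cache on a request's path that selects its file. In an epoch with rule $\pi$, the samples counted in $X$ would then earn at least $(1-3\epsilon)G(\pi)$ in expectation if the caches were not emptied.

**Regret.** Let $Y$ be an optimal static configuration for the full sequence, and let $\mathrm{OPT}'$ be its reward on the samples. Let $\mathrm{ALG}'$ be the reward that the samples would earn if the caches were not emptied in open rounds.

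A sample not counted in $X$ would be served by the reserve, and would earn at least as much as under $Y$. For the counted samples, we combine the overflow bound with Lemma 1(a) and Theorem 2. Averaging over the open rounds gives
$$\mathbb E[\mathrm{ALG}']\ge\frac{(1-3\epsilon)^2}{1+\epsilon}\,\mathbb E[\mathrm{OPT}']-\frac{4JD_0}\epsilon.$$

The contents used in the non-open rounds of a block are constant, and are independent of which round in that block is open. Hence $\mathbb E[\mathrm{ALG}]=(R-1)\mathbb E[\mathrm{ALG}']$. Also $\mathbb E[\mathrm{OPT}']=\mathrm{OPT}/R$. Since $R\ge1/\epsilon$,
$$\mathbb E[\mathrm{ALG}]\ge(1-8\epsilon)\,\mathrm{OPT}-\frac{4RJD_0}\epsilon.$$
For $\epsilon\le1/16$ we have $(1+16\epsilon)(1-8\epsilon)\ge1$, so $\mathrm{Reg}_T(1+16\epsilon)\le8RJD_0/\epsilon$. Finally, $\Delta\ge\epsilon C/2$ gives $RC=O((C+T/K)/\epsilon)$, and $JD_0\le nmCL^2$. The regret bound follows.

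**Communication and running time.** Announcing phases costs at most $\ell K\le mnK$ bits. Sum the bound of Theorem 5 over all epochs and apply the second part of Theorem 2. The expected total is
$$O\big(m^2LnK+m^5J^2L\cdot J^2D_0\big)=O\big(n(m^2LK+m^6L^6C)\big).$$
All messages are sent at the predetermined epoch boundaries. Each epoch requires one convex program, an update of $O(\ell Nm)$ symbols, and at most $\ell$ applications of Lemma 4. The expected running time is therefore polynomial. ∎
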